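# Decentralized storage control without forecasts in lossless multi-producer district heating: a sharp worst-case guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage tanks allow district heating systems to use heat sources whose availability does not follow demand. With several tanks and limited flows, the right tank to discharge depends on future events elsewhere in the network. We determine the worst-case cost of operating without forecasts and without communication, for lossless systems with common supply and return temperatures in which each tank is charged by its own producer. Let the tanks be $\rho$ times as large as those of a clairvoyant central planner, and let $W$ be the renewal function of the uniform distribution on $[0,1]$. We design a decentralized controller that delivers the fraction $1-1/W(\rho)$ of the planner's heat on every network, for arbitrary time-varying demand and availability. This holds up to an explicit friction term and the initial cold volume, and needs an arbitrarily small extra capacity. No controller with a finite forecast horizon, centralized or not, guarantees a larger fraction on all networks. For sampled data we also find the exact capacities at which a centralized causal controller can keep its loss bounded on every network.

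## I. Introduction

District heating systems (DHSs) increasingly draw on distributed sources such as solar collectors and industrial residual heat, and rely on water tanks to match these sources to demand [1]. Tanks are commonly scheduled by centralized optimization based on forecasts [2], [3].

Feedback designs with analytical guarantees have mostly addressed regulation. The single-producer case is treated in [4], and flow networks with constraints in [5]. Machado, Ferguson, Cucuzzella and Scherpen [6] regulate temperatures and tank volumes in multi-producer DHSs with decentralized controllers. They assume constant demand, unsaturated inputs and volume setpoints supplied by an operator, and they list time-varying demand, saturation and fair distribution as open directions. Under time-varying demand and saturation, the question becomes how well local feedback can decide *when to use each tank*.

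The natural benchmark is a planner who knows the future. The gap between causal and clairvoyant operation of batteries is studied in [7], and regret against fixed storage policies in [8]. The closest results concern packet switches, where several buffers share one output.

For buffers of the same size as the benchmark's, the best fraction for a switch is $1-1/e$. Azar and Litichevskey [9] attain it by water-filling, and Bienkowski [10] proves its optimality. Serving the fullest buffer first guarantees only $1/2$, as shown in [11], which also studies enlarged buffers. For routes of bounded length, balancing rules lose a fraction of order $1/\rho$ when buffers are enlarged $\rho$ times [12]. Buffer requirements linear in the number of buffers appear in [13] and in the variable-processor cup game [14], [15]. To our knowledge, the optimal guarantee as a function of storage size has not been determined for networks.

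### A. Contributions

Section II describes a lossless DHS with the architecture of [6], common supply and return temperatures, time-varying flow limits and static nonlinear hydraulics. Define

$$
W(x)=\sum_{k=0}^{\lfloor x\rfloor}\frac{(k-x)^k}{k!}\,e^{x-k},\qquad \alpha(\rho)=1-\frac1{W(\rho)}. \tag{1}
$$

Our main result is that $\alpha(\rho)$ is the optimal worst-case fraction of the planner's heat for tanks $\rho$ times as large as the planner's, and that no communication is needed to approach it.

In Section III, each tank sets its pump head from its own past discharge and its own producer's past availability. The controller knows nothing about the network. Apart from the initial cold volume, its guarantee tends to $\alpha(\rho)$ as its number of states and its maximum pump head grow (Theorem 1). Section IV shows that centralized controllers with finite forecast horizons cannot guarantee more on all networks (Theorem 2).

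Section V fixes the planner's capacities $C_1,\dots,C_n$. For sampled data, bounded loss is achievable on every network exactly when tank $i$ holds at least $\sum_j\min(C_i,C_j)$ (Theorem 3). For equal tanks and bounded head losses, a decentralized high-gain law approaches this threshold.

Water-filling with a level-dependent price comes from online matching [9], [16], and batching small replenishments is a known device (see [17]). For $\rho=1$ our rule is essentially that of [9]. The new ingredient is to carry the unpaid part of each batch's load over to a later batch, in cyclic order. This produces the function $W$.

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. For $x\in\mathbb R^n$ and $S\subseteq[n]$, we set $x(S)=\sum_{i\in S}x_i$ and $S^c=[n]\setminus S$. A star marks quantities of the benchmark. The density and specific heat of water are normalized to one.

## II. System model

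### A. Setup and main modeling assumptions

There are $n$ producers. As in [6], each charges its own stratified tank, which discharges through a check valve into a distribution network with symmetric supply and return layers.

**Assumption 1.** (i) The system has no leaks or heat losses. (ii) All hot water has one temperature and all cold water another, with difference $\Delta T>0$. (iii) A consumer that receives less flow than it needs extracts correspondingly less heat. (iv) Hydraulic transients are neglected.

Condition (ii) describes settled temperature loops with common setpoints. It persists under arbitrary flows when each producer and consumer exchanges $\Delta T$ times its flow. We can therefore measure heat by the volume of hot water.

### B. Dynamics of producers and storage tanks

The hot volume of tank $i$ obeys

$$
\dot V_i=q_{\mathrm p,i}-q_i,\qquad 0\le q_{\mathrm p,i}\le w_i(t). \tag{2}
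$$

Here $q_i$ is the discharge, $q_{\mathrm p,i}$ is the producer's flow, and $w_i(t)\Delta T$ is the power available to the producer.

### C. Distribution network's hydraulics

By symmetry it suffices to describe the supply layer. It is a finite oriented graph whose nodes are the tanks, the junctions and a terminal $o$. Tank $i$ is incident only to its outlet, which is edge $i$. The edges incident to $o$ point into it and represent the consumers. The other edges are pipes.

Each edge has limits $l_e(t)\le0\le u_e(t)$. We have $l_e=0$ for outlets, consumers and pipes with check valves. For a consumer, $u_e(t)\Delta T$ is its heat demand. Let $\mathcal Q(t)$ be the set of edge flows that respect these limits and are balanced at every junction. Meshes, flow reversals and temporary disconnections are allowed.

The head loss $f_e(t,s)$ of edge $e$ is continuous and strictly increasing in the flow $s$, with $f_e(t,0)=0$. The main example is quadratic friction, $f_e=r_e|s|s$ with $r_e>0$. The *data* $w,l,u,f$ are measurable in $t$. On bounded time intervals, $w,l,u$ and the head losses of feasible flows are bounded.

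The pump of tank $i$ imposes a differential pressure $\pi_i=h_i$, and $\pi_o=0$. On an edge $e=(j,k)$,

$$
\pi_j-\pi_k=f_e(t,q_e)+\nu_e. \tag{3}
$$

The term $\nu_e$ is the pressure taken by the valve that enforces the limits. It satisfies $\nu_e\le0$ if $q_e<u_e$, and $\nu_e\ge0$ if $q_e>l_e$. As is classical [18], these are the optimality conditions of

$$
\max_{q\in\mathcal Q(t)}\ \sum_{i=1}^n h_iq_i-F(t,q),\qquad F(t,q)=\sum_e\int_0^{q_e}f_e(t,s)\,ds. \tag{4}
$$

**Proposition 1.** Problem (4) has a unique solution, which is continuous in $h$ and measurable in $t$. If $h_i=0$, then $q_i=0$.

*Proof.* The objective is strictly concave, and $\mathcal Q(t)$ is compact, convex and contains zero. The maximum theorem and its measurable version give the first claim.

If $q_i>0$, there is a path from $i$ to $o$ on which every edge carries flow in the direction of the path. A small reduction along this path is feasible and strictly decreases $F$. If $h_i=0$, it improves the objective, a contradiction. ∎

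### D. Benchmark schedules

A *schedule with capacities* $C=(C_1,\dots,C_n)$, all positive, consists of measurable flows $q(t)\in\mathcal Q(t)$ and $q_{\mathrm p}(t)$ together with a solution of (2) that satisfies $0\le V_i\le C_i$. Its delivered volume and hydraulic cost are

$$
D(T)=\int_0^T\sum_{i=1}^nq_i\,dt,\qquad G(T)=\int_0^TF(t,q)\,dt\ \ge0.
$$

A *benchmark* is any schedule with capacities $C$. It may depend on all future data, may start with full tanks, and need not satisfy (3).

The controlled system has capacities $\hat C$. A *controller with preview* $\tau<\infty$ assigns to the data a schedule with capacities $\hat C$ and given initial volumes, whose restriction to $[0,t]$ depends only on the data on $[0,t+\tau]$. It is *causal* if $\tau=0$. This class includes centralized predictive controllers with perfect forecasts over a finite horizon.

## III. Control design and performance analysis

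### A. The renewal function

Extend $W$ by zero for $x<0$, and let $\Phi(x)=\int_0^xW(s)\,ds$. The function (1) is continuous on $[0,\infty)$ with $W(0)=1$. Termwise differentiation gives $W'(x)=W(x)-W(x-1)$ for $x>0$, $x\ne1$. Hence

$$
\Phi(x)-\Phi(x-1)=W(x)-1,\qquad x\ge0. \tag{5}
$$

This is the classical renewal equation for the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$.

**Proposition 2.** On $[0,\infty)$, the function $W$ is strictly increasing and satisfies $W'\le W$ and $2x\le W(x)\le2x+2$. The function $\Phi$ is convex and nondecreasing on $\mathbb R$.

*Proof.* On $[0,1]$ we have $W=e^x$. For $x>1$, the derivative $W(x)-W(x-1)$ is continuous and initially positive. At a first zero $x_0$, the function $W$ would be strictly increasing on $[x_0-1,x_0]$, which is impossible. This gives the monotonicity, the bound on $W'$ and the claims about $\Phi$.

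Integrating (5) yields $x=\int_{x-1}^x(\Phi(x)-\Phi(s))\,ds$. By monotonicity, this integral lies between $W(x-1)/2$ and $W(x)/2$, which proves the remaining bounds. ∎

### B. Storage tank control

All tanks share three design constants: $\rho>0$, a maximum head $H>0$ and an integer $N\ge2$. Set

$$
c_i=\frac{C_i}{N-1},\qquad \hat C_i=(\rho N+1)c_i, \tag{6}
$$

so that $\hat C_i/C_i\to\rho$ as $N\to\infty$. We describe the controller of one tank and drop its index.

The controller keeps $N$ counters $\ell_k$, indexed modulo $N$. One may view $c\ell_k$ as the cold volume in a virtual compartment of size $\rho c$. Initially, all counters equal $\ell^0=(\rho-V(0)/(Nc))^+$.

Let $A(t)=\int_0^tw\,ds$ and $t_0=0$. For $j\ge1$, let $t_j$ be the first time at which $A=jc$, or infinity if there is none.

*Discharge raises the smallest counters.* For $t\in[t_j,t_{j+1})$, define $\lambda(t)\ge\min_k\ell_k(t_j)$ and the counters by

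$$
c\sum_k\big(\lambda(t)-\ell_k(t_j)\big)^+=\int_{t_j}^tq\,ds,\qquad \ell_k(t)=\max\{\ell_k(t_j),\lambda(t)\}. \tag{7}
$$

Thus $\lambda=\min_k\ell_k$.

*Availability lowers the counters in cyclic order.* At time $t_j$, $j\ge1$, one counter is reset:

$$
\ell_{j\bmod N}\ \leftarrow\ (\ell_{j\bmod N}-1)^+. \tag{8}
$$

The inputs are

$$
h=H\,\frac{\big(W(\rho)-W(\lambda)\big)^+}{W(\rho)-1},\qquad
q_{\mathrm p}=\begin{cases}w,&V<\hat C,\\ \min(w,q),&V=\hat C.\end{cases} \tag{9}
$$

They satisfy $0\le h\le H$ and $0\le q_{\mathrm p}\le w$, and they use only the local signals $w$, $q$ and $V$.

**Proposition 3.** For all initial volumes $V_i(0)\in[0,\hat C_i]$, the closed loop (2), (4), (7)–(9) has a solution on $[0,\infty)$. Along every solution, all counters stay in $[0,\rho]$ and $V_i\in[0,\hat C_i]$.

*Proof.* The reset times depend only on the data and are locally finite. Between resets, each $h_i$ is a continuous function of $Q_i=\int_0^tq_i\,ds$. By Proposition 1, the vector $Q$ obeys a Carathéodory equation whose right-hand side is bounded on bounded time intervals. A global solution therefore exists. The volume does not enter this equation, and is given by

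$$
V(t)=X(t)-\max_{s\le t}\,(X(s)-\hat C)^+,\qquad X=V(0)+A-Q.
$$

In particular, $V\le\hat C$.

If $\lambda\ge\rho$, then $h=0$ and hence $q=0$. So no counter can be raised above $\rho$.

To prove $V\ge0$, define on $[t_j,t_{j+1})$

$$
B=c\sum_k(\rho-\ell_k)+(A-jc).
$$

Then $0\le B\le\hat C$ and $B(0)\le V(0)$. Between resets $\dot B=w-q$, and $B$ does not increase at a reset. Thus $V-B$ is nondecreasing while $V<\hat C$, and it is nonnegative when $V=\hat C$. It follows that $V\ge B\ge0$. ∎

### C. Comparison at a single tank

The next inequality holds whatever discharge the network draws from the tank.

**Proposition 4.** For every benchmark, every tank and every $T>0$,

$$
\int_0^T\big(W(\lambda)-1\big)q^\star\,dt\ \le\ \int_0^TW(\lambda)\,q\,dt+Nc\,\Phi(\ell^0). \tag{10}
$$

*Proof.* Choose $m$ with $t_m<T\le t_{m+1}$. For $0\le s\le m$, call $[t_s,t_{s+1})\cap[0,T)$ *slot* $s$. For $1-N\le j\le m$, let *window* $j$ be the union of the existing slots among $j,\dots,j+N-1$.

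Counter $j\bmod N$ is nondecreasing during window $j$. Let $L_j$ be its limit at the end of that window. Then $\lambda\le L_j$ throughout the window. We compare both sides of (10) with

$$
\Sigma=c\sum_{j=1-N}^m\big(W(L_j)-1\big).
$$

*The right-hand side is at least $\Sigma$.* Between resets, only counters equal to $\lambda$ move, so

$$
\frac d{dt}\,c\sum_k\Phi(\ell_k)=W(\lambda)\,q
$$

almost everywhere. A window $j\le m-N$ ends with a reset. By (5), that reset lowers $c\sum_k\Phi(\ell_k)$ by exactly $c(W(L_j)-1)$. The other $N$ windows end at $T$, and for these we use $\Phi(L_j)\ge W(L_j)-1$. Summing gives the claim.

*The left-hand side is at most $\Sigma$.* For $\theta\ge0$, let

$$
I_\theta=\{t\in[0,T):W(\lambda(t))-1>\theta\}.
$$

The indices of the windows that meet $I_\theta$ form the union of the integer intervals $[s-N+1,s]$, taken over the slots $s$ that meet $I_\theta$. Split this union into maximal runs of consecutive integers, and write each run as $[a-N+1,a']$. Every slot that meets $I_\theta$ then has its index in $[a,a']$ for some run.

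During slots $a,\dots,a'$, the benchmark can discharge at most its capacity plus the available production. This amounts to at most

$$
C+(a'-a+1)c=(a'-a+N)c,
$$

which is $c$ times the length of the run. Every window $j$ in the run satisfies $W(L_j)-1>\theta$. Hence

$$
\int_{I_\theta}q^\star\,dt\le c\,\#\{j:W(L_j)-1>\theta\}.
$$

Integration over $\theta\ge0$ completes the proof. ∎

### D. Overall system performance

The hydraulics combine the local inequalities into a global one.

**Theorem 1.** Consider any DHS of Section II in closed loop with (6)–(9). Let $\kappa=\alpha(\rho)/H$, and let $b=\sum_i(\hat C_i-V_i(0))$ be the initial cold volume. All input and volume constraints are met. Moreover, for every benchmark and every $T>0$:

**(I)** The delivered volume and hydraulic cost satisfy

$$
D-\kappa G\ \ge\ \alpha(\rho)\,D^\star-\kappa G^\star-b. \tag{11}
$$

**(II)** If friction is quadratic and the benchmark flows satisfy (3) with pump heads in $[0,H^\star]$, then

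$$
D\ \ge\ \alpha(\rho)\Big(1-\frac{H^\star}{3H}\Big)D^\star-b. \tag{12}
$$

*Proof.* The constraints hold by Proposition 3. From (9),

$$
\frac{W(\lambda_i)}{W(\rho)}=1-\kappa h_i,\qquad \frac{W(\lambda_i)-1}{W(\rho)}=\alpha(\rho)-\kappa h_i.
$$

Also $Nc_i\Phi(\ell_i^0)/W(\rho)\le Nc_i\ell_i^0\le\hat C_i-V_i(0)$. Dividing (10) by $W(\rho)$ and summing over the tanks gives

$$
D-\alpha(\rho)D^\star+b\ \ge\ \kappa\int_0^T\sum_ih_i(q_i-q_i^\star)\,dt.
$$

Since $q(t)$ solves (4) and $q^\star(t)\in\mathcal Q(t)$, the integrand is at least $F(t,q)-F(t,q^\star)$. This proves (I).

For (II), multiply (3) by $q_e^\star$ and sum over the edges. Since $\nu_e^\star q_e^\star\ge0$, we obtain $3F(t,q^\star)\le\sum_ih_i^\star q_i^\star$. Thus $G^\star\le H^\star D^\star/3$, and (12) follows from (11) and $G\ge0$. ∎

**Remark 1.** Table I lists values of (1). By Proposition 2, the lost fraction $1-\alpha(\rho)$ lies between $1/(2\rho+2)$ and $1/(2\rho)$. For an installed ratio $\hat C_i/C_i=\rho_0$, take $N$ large and $\rho=\rho_0-(\rho_0+1)/N$. For example, tanks of the same size as the planner's and $N=100$ give $\alpha>0.624$. If the pumps are also the same, the friction factor in (12) is $2/3$.

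*Table I. Values of $\alpha$.*

| $\rho$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\alpha(\rho)$ | 0.393 | 0.632 | 0.786 | 0.850 | 0.906 |

**Remark 2.** Inequality (11) also covers a fairness objective. Let $U$ be strictly concave and continuously differentiable on $[0,1]$, with $U(0)=0$ and $U'(0)=1$. Let each consumer's valve realize the local characteristic $f_e=(1-U'(q_e/u_e))/\kappa$. Then $J=D-\kappa G$ equals

$$
\int_0^T\sum_{e\ \text{consumer},\ u_e>0}u_e\,U(q_e/u_e)\,dt
$$

minus $\kappa$ times the hydraulic cost of the pipes and outlets. For a given total delivery, the displayed integrand is largest when all consumers receive the same fraction of their demand. Theorem 1 gives $J\ge J^\star-D^\star/W(\rho)-b$ for every benchmark.

## IV. Optimality of the guarantee

We now show that communication, direct control of all flows and finite forecasts do not improve the worst case.

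**Theorem 2.** For all $\rho,\varepsilon>0$ there is a network with quadratic friction, check valves, constant pipe and outlet limits, $C_i=1$ and $\hat C_i=\rho$ that has the following property. For every controller with finite preview and every $M$, there are demands, availabilities, a benchmark and a time $T$ such that

$$
D^\star\ge M,\qquad G^\star\le\varepsilon D^\star,\qquad D\le(\alpha(\rho)+\varepsilon)D^\star.
$$

*Proof.* Choose integers $m\ge2$ and $K$ with $1/m+\rho m/K\le\varepsilon$. Index $n=m^K$ tanks by $[m]^K$. A *line in direction* $k$ is a set of $m$ tanks that differ only in coordinate $k$. Each line has one consumer, fed by one-way pipes from the outlets of its tanks. All pipes and outlets have upper limit one.

Draw $s_1,\dots,s_K$ independently and uniformly from $[m]$. Round $k=1,\dots,K$ has three phases. Demands and availabilities that are not mentioned are zero.

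1. Each consumer in direction $k$ demands one unit of volume.
2. The system is idle for longer than the preview.
3. One unit of production is available at each tank whose coordinate $k$ equals $s_k$.

The benchmark starts full and serves each line from the tank that is about to be refilled. It delivers $D^\star=Kn/m$. By spreading the first phase over a long enough time, we ensure $G^\star\le\varepsilon D^\star$.

A *block of level* $k$ is a set of all tanks with given first $k$ coordinates. For a block $B$, let $x_B\in[0,\rho]$ be the mean of $\rho-V_i$ over $B$. After round $k$, define

$$
Y_k=D-\frac1{W(\rho)}\sum_{B\text{ of level }k}|B|\,\Phi(x_B).
$$

The same formula at the initial time gives $Y_0\le0$.

Condition on $s_1,\dots,s_{k-1}$. Because of the idle phase, this determines the controller's volumes up to the end of the first phase of round $k$. Fix a block $B$ of level $k-1$, whose mean is $x$ at the start of the round. It is a union of $|B|/m$ lines in direction $k$. Hence it delivers $\delta|B|$ with $0\le\delta\le1/m$, and its mean becomes $x'=x+\delta\le\rho$.

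The $m$ sub-blocks of level $k$ now have means $x'_1,\dots,x'_m$ with average $x'$. In the third phase, the mean of sub-block $s_k$ falls by at most one, and the other means are unchanged. The expected average of $\Phi$ over these sub-blocks is therefore at least

$$
\frac1m\sum_{s=1}^m\Big[\Big(1-\frac1m\Big)\Phi(x'_s)+\frac1m\Phi(x'_s-1)\Big]\ \ge\ \Phi(x')-\frac{W(x')-1}{m},
$$

by Jensen's inequality and (5).

We have $\Phi(x')-\Phi(x)\ge\delta W(x)$. Thus the expected contribution of $B$ to $Y_k-Y_{k-1}$, divided by $|B|$, is at most

$$
\delta\Big(1-\frac{W(x)}{W(\rho)}\Big)+\frac{W(x')-1}{mW(\rho)}
\le\frac1m\Big(\alpha(\rho)+\frac{W(x')-W(x)}{W(\rho)}\Big)
\le\frac1m\Big(\alpha(\rho)+\frac1m\Big).
$$

The last step uses $W'\le W(\rho)$ on $[0,\rho]$. Summing over blocks and rounds, and using $\Phi(\rho)\le\rho W(\rho)$, we find

$$
\mathbb E\,D\le\mathbb E\,Y_K+n\rho\le\Big(\alpha(\rho)+\frac1m+\frac{\rho m}K\Big)D^\star.
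$$

This bound holds from any initial volumes, and the benchmark ends full. We can therefore repeat the $K$ rounds with fresh symbols until $D^\star\ge M$. For some realization of the symbols, $D$ is at most its expectation. ∎

**Remark 3.** If outlet limits may vary in time, one junction and one consumer suffice. The lines are then served in turn, with all other outlets closed.

## V. Storage capacities for bounded loss

The networks in Theorem 2 have many producers. For a fixed number of producers, finite tanks suffice to match the planner. We say that a controller has *bounded loss* if $D^\star(T)-D(T)$ is bounded above, uniformly in the data, the benchmark and $T$.

### A. The exact capacities

In this subsection the data are *sampled*: they are constant on each interval $[t,t+1)$ with $t$ an integer, and are known at its start. Controllers may be centralized and may set flows directly. We use three standard facts.

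* **(F1)** In a capacitated network, the maximum flow out of a set of sources, or into a set of sinks, is a nondecreasing submodular function $r$ of that set. The achievable source outflows are the vectors $z\ge0$ with $z(S)\le r(S)$ for all $S$ [19].
* **(F2)** For such an $r$ and a vector $v\ge0$, the function $\hat r(S)=\min_{R\subseteq S}\,[r(R)+v(S\setminus R)]$ is nondecreasing and submodular [20].
* **(F3)** If $\beta$ is supermodular, $\hat r$ is submodular, $\beta\le\hat r$ and both vanish at $\emptyset$, then some vector $z$ satisfies $\beta(S)\le z(S)\le\hat r(S)$ for all $S$ [21].

**Theorem 3.** Let $m_{ij}=\min(C_i,C_j)$, and consider sampled data.

**(I)** Suppose that

$$
\hat C_i\ \ge\ \sum_{j=1}^n m_{ij}\qquad\text{for all }i. \tag{13}
$$

Then on every network there is a causal controller with $D\ge D^\star-\sum_i\hat C_i$ at all sampling times. It has bounded loss.

**(II)** Suppose that the tanks feed one junction with one consumer, through outlets with constant limit one. If some controller with finite preview has bounded loss, then (13) holds.

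*Proof of (I).* Let $g_t(S)$ be the maximum of $D^\star(t)+\sum_{i\in S}V_i^\star(t)$ over all benchmarks. It depends only on the data before $t$.

Averaging flows over each sampling interval preserves feasibility, so benchmarks correspond to flows in a time-expanded network. In that network, $g_t(S)$ is the maximum flow into the copies of $o$ and the final copies of the tanks in $S$. By (F1), $g_t$ is submodular.

Adding $i$ to $S$ raises $g_t$ by an amount in $[0,C_i]$. The second difference of $g_t$ in any two elements $i,j$ therefore lies in $[-m_{ij},0]$. It follows that

$$
\gamma_t(S)=g_t(S)+\sum_{i,j\in S,\ i<j}m_{ij}-\sum_{i=1}^n\hat C_i
$$

is supermodular. By (13), adding $i$ to $S$ raises $\gamma_t$ by an amount in $[0,\hat C_i]$. We maintain at sampling times the invariant

$$
D+V(S)\ge\gamma_t(S)\qquad\text{for all }S\subseteq[n]. \tag{14}
$$

It holds initially, because $\gamma_0\le0$.

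Assume (14) at time $t$. Let $r(S)$ be the largest total discharge of $S$ that $\mathcal Q(t)$ permits, let $v=V+w$, and take $\hat r$ from (F2). By (2),

$$
\gamma_{t+1}(R^c)\le\gamma_t(R^c)+w(R^c)+r(R)\qquad\text{for all }R.
$$

Define the supermodular function $\beta(S)=\gamma_{t+1}(S^c)-D-v(S^c)$. For $R\subseteq S$, monotonicity of $\gamma_{t+1}$, the last inequality and (14) give

$$
\beta(S)\le\gamma_{t+1}(R^c)-D-v(S^c)\le r(R)+v(S\setminus R).
$$

Thus $\beta\le\hat r$. In particular $\beta(\emptyset)\le0$, and raising this value to zero preserves supermodularity.

Take $z$ from (F3) and set $q_i=z_i^+$. Since $\hat r$ is nondecreasing, we still have $\beta(S)\le q(S)\le\hat r(S)$. Hence this discharge is achievable by (F1), and $q_i\le v_i$.

Apply it during the interval, with the constant production that leads to the new volumes $\min(\hat C_i,v_i-q_i)$. This production lies in $[0,w_i]$. For the unclipped volumes $v-q$, condition (14) at time $t+1$ follows from $q(S^c)\ge\beta(S^c)$. If $S$ contains clipped tanks, apply that condition to $S$ with those tanks removed. Adding each of them back raises the left side of (14) by $\hat C_i$ and the right side by at most $\hat C_i$. So (14) is preserved.

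The choice $S=\emptyset$ gives the bound at sampling times. For other $T$, the best value of $D^\star(T)$ exceeds the linear interpolation of $g_t(\emptyset)$ by at most $\sum_iC_i$. To see this, write $T=t+\theta$ with $0<\theta<1$. Remove at most $C_i$ from each tank's discharge on $[t,T]$, so that the remainder is at most $\theta w_i$. The remaining average rates are feasible and need no storage, so they can be sustained over the whole interval. Since $D$ is linear on each interval, the loss is bounded. ∎

*Proof of (II).* A *history* is a finite piece of sampled data that ends with an idle period longer than the preview, together with a benchmark. The controller's $D$ and $V$ at the end of a history do not depend on how the data continue. Put $y=V^\star-V$. For $p\in(0,1)^n$, define

$$
L_p=D^\star-D+p^\top y,\qquad \sigma(p)=\sup_{\text{histories}}L_p.
$$

The function $\sigma$ is convex, and it is finite because the loss is bounded. While the benchmark uses all available production,

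$$
\dot L_p=\sum_k(1-p_k)(q_k^\star-q_k)+\sum_kp_k(w_k-q_{\mathrm p,k}). \tag{15}
$$

This is nonnegative whenever $q^\star$ maximizes $\sum_k(1-p_k)q_k$ over $\mathcal Q(t)$.

*Range of the slopes.* With zero demand, the benchmark can fill its tanks. With demand $n$, discharges $q_k^\star=1$ and suitable $w_k\le1$, it can drain them. In both cases (15) is nonnegative for every $p$. So any history can be extended to reach any $V^\star\in\prod_k[0,C_k]$ without decreasing any $L_p$.

Reaching $V_i^\star=0$ gives $y_i\le0$, and reaching $V_i^\star=C_i$ gives $y_i\ge C_i-\hat C_i$. Let $e_i$ be the $i$th unit vector and let $s>0$. Apply the first extension to a nearly optimal history for $p+se_i$, and the second to one for $p$. This yields

$$
-s(\hat C_i-C_i)\le\sigma(p+se_i)-\sigma(p)\le0. \tag{16}
$$

*Jumps of the slopes.* Let $p_i=p_j$ with $j\ne i$. Extend a nearly optimal history for $p$ so that $V^\star=C/2$. We next saturate all outlets other than $i$ and $j$, adapting a move from the cup game [14], [15].

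Let $S=\{k:p_k<p_i\}$. For an integer duration $R\ge m_{ij}$, set the demand to $|S|+1$. Take $w_k=1$ on $S$, $w_i=w_j=1/2$, and $w_k=0$ otherwise. Consider the two benchmarks with

$$
q_i^\star=\frac12\pm\frac{m_{ij}}{2R},\qquad q_j^\star=1-q_i^\star,\qquad q_k^\star=w_k\quad(k\ne i,j).
$$

Both are feasible, and both make (15) nonnegative. They share the same data, so their final values of $y_i$ differ by $m_{ij}$. After appending an idle period, we conclude that for small $s>0$,

$$
\sigma(p+se_i)+\sigma(p-se_i)\ge2\sigma(p)+s\,m_{ij}.
$$

Now fix distinct values $p_j$ for $j\ne i$, and let $p_i$ vary. The slope of $\sigma$ jumps by at least $m_{ij}$ at each $p_j$. By (16), these jumps total at most $\hat C_i-C_i$, which is (13). ∎

### B. A decentralized law

For equal benchmark capacities, (13) reads $\hat C_i\ge nC_i$. The next result approaches this threshold without communication, and it does not require sampled data.

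**Proposition 5.** Suppose that $\sum_e|f_e(t,q_e)|\le\Gamma$ for all $t$ and all $q\in\mathcal Q(t)$. Let $a_i=\sqrt{C_i}$, and suppose that for some $\eta>0$,

$$
\hat C_i>\bar V_i:=(1+\eta)\sum_{j=1}^n\sqrt{C_iC_j}\qquad\text{for all }i.
$$

Let $\chi_i:\mathbb R\to[0,1]$ be continuous, equal to one up to $\bar V_i$ and equal to zero from $\hat C_i$ on. Consider (2) and (4) in closed loop with

$$
h_i=kV_i^+/a_i,\qquad q_{\mathrm p,i}=\chi_i(V_i)\,w_i,\qquad k>\frac{\Gamma}{\eta\min_ia_i}.
$$

Then the volumes stay in $[0,\hat C_i]$, and $D\ge D^\star-\sum_i\hat C_i$ for every benchmark at all times.

*Proof.* Existence of solutions and the volume bounds follow from Proposition 1 and the choice of $\chi_i$. Define

$$
\Psi=D^\star-D+\max_{S\subseteq[n]}\Big[(V^\star-V)(S)+\eta\,C(S)+(1+\eta)\sum_{i,j\in S,\ i<j}a_ia_j\Big].
$$

Then $D^\star-D\le\Psi$ and $\Psi(0)\le\sum_i\hat C_i$. It suffices to prove that $\dot\Psi\le0$ almost everywhere.

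Let $S$ be a maximizer and put $\theta=(1+\eta)a(S)$. Comparing $S$ with the sets that differ from it by one element gives

$$
V_i\le a_i\theta\quad(i\in S),\qquad V_j\ge a_j\theta+\eta a_j^2\quad(j\notin S).
$$

Hence the producers in $S$ run at full availability. Moreover, the head of every tank outside $S$ exceeds the head of every node in $S\cup\{o\}$ by more than $\Gamma$.

Suppose that $q(S^c)<q^\star(S^c)$. Decomposing $q^\star-q$ into paths and cycles yields a path from $S^c$ to $S\cup\{o\}$ along which $q$ can be increased within $\mathcal Q(t)$. A small increase improves (4), because the head difference exceeds $\Gamma$. This is a contradiction. Therefore, almost everywhere,

$$
\dot\Psi=q^\star(S^c)-q(S^c)+(q_{\mathrm p}^\star-q_{\mathrm p})(S)\le0.\qquad∎
$$

## VI. Concluding remarks

For lossless multi-producer DHSs with common temperatures and tanks at the producers, operating without forecasts costs the fraction $1/W(\rho)$ of the planner's heat in the worst case over networks. Operating without communication adds nothing to this cost in the limit of many counters and small friction relative to the pump head. For a fixed set of tanks and sampled data, (13) gives the exact capacities for bounded loss on every network.

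The analysis does not cover heat losses, unequal supply temperatures, hydraulic transients or tanks charged from the network. The optimal fraction for a given small network with capacities below (13) also remains open.

## References

[1] H. Lund et al., "4th Generation District Heating (4GDH)," *Energy*, vol. 68, 2014.

[2] F. Verrilli et al., "Model predictive control-based optimal operations of district heating system with thermal energy storage and flexible loads," *IEEE Trans. Autom. Sci. Eng.*, vol. 14, 2017.

[3] M. E. Pfetsch, L. Rehlich, F. Steinke and S. Ulbrich, "Global optimization of flexible district heating networks," arXiv:2608.18046, 2026.

[4] T. Scholten, C. De Persis and P. Tesi, "Modeling and control of heat networks with storage: The single-producer multiple-consumer case," *IEEE Trans. Control Syst. Technol.*, vol. 25, 2017.

[5] S. Trip, T. Scholten and C. De Persis, "Optimal regulation of flow networks with transient constraints," *Automatica*, vol. 104, 2019.

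[6] J. E. Machado, J. Ferguson, M. Cucuzzella and J. M. A. Scherpen, "Decentralized temperature and storage volume control in multi-producer district heating," arXiv:2206.00828, 2022.

[7] S. Li, A. Shetty, K. Poolla and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[8] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[9] Y. Azar and A. Litichevskey, "Maximizing throughput in multi-queue switches," *Algorithmica*, vol. 45, 2006.

[10] M. Bienkowski, "An optimal lower bound for buffer management in multi-queue switches," arXiv:1007.1535, 2010.

[11] S. Albers and M. Schmidt, "On the performance of greedy algorithms in packet buffering," *SIAM J. Comput.*, vol. 35, 2005.

[12] B. Awerbuch, A. Brinkmann and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," in *Proc. ICALP*, 2003.

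[13] B. Awerbuch, P. Berenbrink, A. Brinkmann and C. Scheideler, "Simple routing strategies for adversarial systems," in *Proc. FOCS*, 2001.

[14] W. Kuszmaul and A. Westover, "The variable-processor cup game," in *Proc. ITCS*, 2021.

[15] W. Kuszmaul and S. Narayanan, "Optimal time-backlog tradeoffs for the variable-processor cup game," arXiv:2205.01722, 2022.

[16] A. Mehta, A. Saberi, U. Vazirani and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, vol. 54, 2007.

[17] S. Kang, Z. Liu and R. Udwani, "A black-box approach for exogenous replenishment in online resource allocation," arXiv:2507.14812, 2025.

[18] M. Collins, L. Cooper, R. Helgason, J. Kennington and L. LeBlanc, "Solving the pipe network analysis problem using optimization techniques," *Management Science*, vol. 24, 1978.

[19] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, vol. 7, 1974.

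[20] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[21] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, vol. 16, 1982.
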